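\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\newcommand{\jp}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\title[The American put with fast mean reversion]{The American put with a fast mean-reverting\\ interest rate and volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

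\begin{document}

\begin{abstract}
We study the finite-maturity American put on a stock without dividends when the short rate and the volatility are functions of one Vasicek or CIR factor that reverts to its mean on a time scale $\eps$. The volatility is bounded above and away from zero, the mean rate is positive and the correlation lies in $(-1,1)$. In the continuation set of the averaged problem we expand the price through order $\eps$, with error $O(\eps^{1.01})$. The term of order $\sqrt\eps$ justifies the correction derived formally by Fouque, Papanicolaou and Sircar, in the case of no volatility risk premium. The term of order $\eps$ contains a rebate, paid only on early exercise, which comes from a non-linear layer around the exercise boundary. For zero correlation we determine the rebate exactly from a conservation law. It is then in closed form for non-negative rates and for the Vasicek rate with constant stock volatility.
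\end{abstract}

\maketitle

\section{Introduction}
The effect of random interest rates on European options has been understood since \citet{merton}. For the American put the question is harder, because the holder can react to the rate when she chooses the exercise time. \citet{CDP} proved that, in a class of short rate models containing those of Vasicek and CIR, the price is continuously differentiable and the exercise surface is characterised by an integral equation. They examined numerically how the solution depends on the speed of mean reversion, on the correlation and on the volatility of the rate. In this paper we determine that dependence analytically when mean reversion is fast and the stationary law of the rate is kept fixed. The fluctuations of the rate need not be small, the rate may be negative, and the same factor may also drive the volatility of the stock.

Our first contribution is an expansion of the price in the mean-reversion time $\eps$, through order $\eps$ and with an error bound. Away from the Black and Scholes exercise boundary the factor averages out. At distance $\sqrt\eps$ from that boundary it does not, and the holder faces a two-dimensional stopping problem with no small parameter. We show that this problem enters the price through a single number $\Gamma$: the put with strike $K$ is priced as if a rebate $\eps K\Gamma$ were paid on early exercise, but not at maturity. The same problem describes the exercise set at order $\sqrt\eps$.

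Our second contribution is the value of $\Gamma$ when the Brownian motions of the stock and of the factor are uncorrelated. We obtain it without finding the free boundary of the two-dimensional problem. For example, let the stock have constant volatility $\sigma$ and let $dr_t=\kappa(\theta-r_t)dt+\gamma\sqrt{r_t}\,dW_t$. As $\kappa\to\infty$ with $\gamma^2/\kappa$ fixed, the price in the limiting continuation set is
\begin{equation}\label{eq:intro}
v^{\rm BS}\Big(\theta-\frac{\gamma^2\theta}{2\kappa^2},\,\sigma^2+\frac{\gamma^2\theta}{\kappa^2}\Big)+\frac{r_0-\theta}{\kappa}(x\partial_xv_0-v_0)+\frac{\gamma^2K}{4\kappa^2}\,\E\big[e^{-\theta\tau_0}\one_{\{\tau_0<T\}}\big]+O(\kappa^{-1.01}).
\end{equation}
Here $v^{\rm BS}(r,\sigma^2)$ is the American put price with constant coefficients, $v_0=v^{\rm BS}(\theta,\sigma^2)$, and $\tau_0$ is optimal for $v_0$. The third term is the rebate. It has no European counterpart.

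American options with stochastic rates have mostly been treated by approximation schemes, see \citet{HSS} and \citet{MS}, or by integral equations, see \citet{DT}. For recent work on the regularity of the exercise surface under stochastic volatility we refer to \citet{JKO}. The closest work to ours is \citet{FPS}. For a constant rate and fast volatility they derive the correction of order $\sqrt\eps$ formally, as the solution of a Dirichlet problem in the Black and Scholes continuation set. \citet{AJS} combine first order expansions with maturity randomisation. Error bounds for European options are due to \citet{FPSS}, \citet{Fuk} and, at second order, \citet{FLS}. From the first and the last of these papers we borrow the smoothing of the payoff and the centring of the corrector at maturity. We are not aware of an earlier error bound for the American put, even at first order.

Layers around a stopping boundary also arise when exercise is restricted to a fine time grid \citep{Che,How}. In homogenisation theory a constant such as $\Gamma$ is called a boundary layer tail, and it is rarely explicit \citep{FK}. Quantitative homogenisation of elliptic obstacle problems is developed by \citet{AK}. Our computation of $\Gamma$ rests on a Hamiltonian identity, a standard tool for semilinear elliptic equations \citep{Gui}.

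Section \ref{sec:form} sets out the model and Section \ref{sec:main} states the results. Section \ref{sec:rates} specialises them to CIR and Vasicek rates. The layer is studied in Sections \ref{sec:layer} and \ref{sec:cons}. Section \ref{sec:BS} constructs the correction terms, and Sections \ref{sec:approx} and \ref{sec:ver} prove the expansion. An estimate for European options is in the appendix.

\section{Problem formulation}\label{sec:form}
Under a pricing measure $\P$, let $W$ and $W^\perp$ be independent Brownian motions with augmented filtration $(\cF_t)$. Put $B=\rho W+\sqrt{1-\rho^2}\,W^\perp$ with $\rho\in(-1,1)$. For $\eps\in(0,1]$ the stock and the factor follow
\begin{align}
dX_t&=r(Y_t)X_tdt+\sigma(Y_t)X_tdB_t,& X_0&=x>0,\label{eq:X}\\
dY_t&=\eps^{-1}(\theta-Y_t)dt+\eps^{-1/2}\beta(Y_t)dW_t,& Y_0&=y\in\cI.\label{eq:Y}
\end{align}
The next assumption holds throughout.

\begin{assumption}\label{ass}
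For some $\nu>0$, one of the following holds:
\begin{itemize}
\item[(V)] $\cI=\R$ and $\beta(y)=\nu\sqrt2$;
\item[(C)] $\cI=[0,\infty)$, $\theta>0$ and $\beta(y)=\nu\sqrt{2y/\theta}$.
\end{itemize}
The functions $r$ and $\sigma$ are continuous and $0<\inf\sigma\le\sup\sigma<\infty$. The function $r$ has at most linear growth and, in case (C), it is bounded below. Its mean $\bar r$ under the invariant law $\pi$ of $Y$ is positive.
\end{assumption}

The law $\pi$ has mean $\theta$ and variance $\nu^2$ for every $\eps$. The Feller condition is not required. We use the time to maturity $s$ and the variable $z=\log(x/K)$. With $D_t=\exp(-\int_0^tr(Y_u)du)$, the price of the put is
\[
v^\eps(s,y,z)=\sup_{0\le\tau\le s}\E\big[D_\tau(K-X_\tau)^+\big].
\]
The process $DX$ is a martingale. The suprema of $DX$ and $D$ over a bounded time interval have all moments, uniformly in $\eps$. For $D$ in case (V) this follows from Jensen's inequality in time and the Gaussian law of $Y_t$.

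\smallskip\noindent\textbf{Notation.} We write $\pi(f)=\int f\,d\pi$, $\jp{y}=1+|y|$, $Z_t=\log(X_t/K)$ and
\[
\delta=\sqrt\eps,\qquad \bar\sigma^2=\pi(\sigma^2),\qquad a=\bar r/\bar\sigma^2,\qquad \partial=\partial_z,\qquad \cA=\tfrac12\beta^2\partial_y^2+(\theta-y)\partial_y.
\]
Estimates containing an exponent $\iota$ hold for every $\iota>0$. The constants $c$, $C$ and $m$ may depend on $\iota$ and may change from line to line.

For $\eps=1$ we have the standard bounds, for all $p\ge1$,
\begin{equation}\label{eq:mix}
\big\|\sup_{u\le t}\jp{Y_u}\big\|_{L^p}\le C\jp y\jp t^\iota,\qquad \|\P(Y_t\in\cdot)-\pi\|_{TV}\le C\jp ye^{-ct}.
\end{equation}
The first comes from uniform moment bounds on unit time intervals and the second from the explicit transition laws. Let $\cP$ be the class of continuous functions on $\cI$ of polynomial growth. If $f\in\cP$ and $\pi(f)=0$, the \emph{centred solution} of $\cA\psi=f$ is defined by $\pi(\psi)=0$ and
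\[
\psi'(y)=\frac{2}{\beta^2(y)\,(d\pi/dy)(y)}\int_{\inf\cI}^yf\,d\pi .
\]
Then $\psi,\psi'\in\cP$, and It\^o's formula applies to $\psi(Y)$. In case (C) this is seen by approximating $\psi$ with $\psi(\cdot+1/n)$, since $y\psi''(y)$ is bounded near zero.

\section{Main results}\label{sec:main}
\subsection{The boundary layer}
Let $\chi$ be the centred solution of $\cA\chi=r-a\sigma^2$. Take $\eps=1$ in \eqref{eq:Y} and, for $\xi\in\R$, set
\[
\Xi_t=\xi+\int_0^t\sigma(Y_u)dB_u,\qquad A_t=\int_0^t\sigma^2(Y_u)\one_{\{\Xi_u<0\}}du.
\]
The process $\Xi$ represents the distance to the exercise boundary in units of $\sqrt\eps$. Define
\begin{equation}\label{eq:w}
w(\xi,y)=\sup_\tau\E\big[-\chi(Y_\tau)-a(\Xi_\tau^+)^2-aA_\tau\big],\qquad U=a(\xi^+)^2+\chi+w,
\end{equation}
where $\tau$ runs over all a.s.\ finite stopping times. The holder looks for a favourable value of the factor. She pays $a(\Xi^+_\tau)^2$ for exercising too early and $aA_\tau$ for exercising too late.

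\begin{proposition}\label{prop:layer}
\begin{itemize}
\item[(i)] We have $|w(\xi,y)|\le C\jp y^m\jp{\xi^+}^\iota$. The function $U$ is non-negative, and it is convex and non-decreasing in $\xi$. If $U(\xi,y)=0$ then $\xi\le C\jp y^m$.
\item[(ii)] The process $U(\Xi_t,Y_t)-\int_0^tr(Y_u)du$ is a supermartingale. It is a martingale up to the first zero $\tau_*$ of $U(\Xi,Y)$.
\item[(iii)] There is $\Gamma\in\R$ such that $|w(\xi,y)-\Gamma|\le C\jp y^m\xi^{-1/3}$ for $\xi\ge1$.
\end{itemize}
\end{proposition}
\begin{proof} See Section \ref{sec:layer}. \end{proof}

\subsection{The correction terms}
Put $\cB(y)=\frac12\sigma^2(y)(\partial^2-\partial)+r(y)(\partial-1)$. We define polynomials in $\partial$ by
\begin{equation}\label{eq:phi}
\begin{aligned}
\Lambda_0&=\pi(\cB),&\cA\phi_2&=\Lambda_0-\cB,\\
\Lambda_1&=\pi(\rho\sigma\beta\phi_2')\partial,&\cA\phi_3&=\Lambda_1-\rho\sigma\beta\phi_2'\partial,\\
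\Lambda_2&=\pi(\rho\sigma\beta\phi_3'\partial+\cB\phi_2),\quad&\cA\phi_4&=\Lambda_2-\rho\sigma\beta\phi_3'\partial-(\cB-\Lambda_0)\phi_2.
\end{aligned}
\end{equation}
Primes denote derivatives in $y$, and centred solutions are taken coefficient by coefficient. Thus $\Lambda_j$ has constant coefficients and degree at most $j+2$, while $\phi_j$ has coefficients in $\cP$ and degree at most $j$. All these polynomials are divisible by $\partial-1$, so they annihilate $x=Ke^z$.

Let $v_0(s,z)$ and $p_0(s,z)$ be the American and European put prices with constant coefficients $\bar r,\bar\sigma$. Let $\cC_0=\{(s,z):s>0,\,z>\eta(s)\}$ be the continuation set of $v_0$. The European corrections are $p_1=s\Lambda_1p_0$ and $p_2=(s\Lambda_2+\frac12s^2\Lambda_1^2)p_0$. The American ones solve, in $\cC_0$,
\begin{equation}\label{eq:v12}
\begin{aligned}
(\partial_s-\Lambda_0)v_1&=\Lambda_1v_0,& v_1(s,\eta(s))&=0,\\
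(\partial_s-\Lambda_0)v_2&=\Lambda_1v_1+\Lambda_2v_0,\quad& v_2(s,\eta(s))&=aK\eta_1^2(s)+K\Gamma,
\end{aligned}
\end{equation}
where $\eta_1(s)=-(\partial v_1)(s,\eta(s))/(2aK)$.

\begin{proposition}\label{prop:v12}
There is a unique solution $(v_1,v_2)$ of \eqref{eq:v12} which is smooth up to $z=\eta(s)$ and satisfies $|v_j-p_j|\le Cs^{-1/4}\jp{z/\sqrt s}^{-2}$ for bounded $s$.
\end{proposition}
\begin{proof} See Section \ref{sec:BS}. \end{proof}

\subsection{Expansion of the option price}
\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} the following holds as $\eps\to0$.
\begin{itemize}
\item[(i)] Locally uniformly in $(s,z)\in\cC_0$ and $y\in\cI$,
\[
v^\eps(s,y,z)=v_0+\sqrt\eps\,v_1+\eps\big(v_2+\phi_2(y)v_0\big)+O(\eps^{1.01}).
\]
\item[(ii)] For $z=\eta(s)+\sqrt\eps\,(\eta_1(s)+\xi)$, locally uniformly in $s>0$, $\xi\in\R$ and $y\in\cI$,
\[
v^\eps(s,y,z)=K-x+\eps KU(\xi,y)+O(\eps^{1.01}).
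\]
\end{itemize}
\end{theorem}
\begin{proof} See Section \ref{sec:ver}. \end{proof}

The exponent $1.01$ has not been optimised. For constant $r$, the function $v_1$ is the correction of \citet{FPS} with zero market price of volatility risk, and (i) shows that their approximation has error $O(\eps)$. Part (ii) locates the exercise set.

\begin{corollary}\label{cor:set}
Fix $s,\xi,y$ and let $z$ be as in Theorem \ref{thm:main}(ii). If $U(\xi,y)>0$, immediate exercise is not optimal for small $\eps$. If $U$ vanishes near $(\xi,y)$ and $r(y)>0$, it is optimal for small $\eps$.
\end{corollary}
\begin{proof} See Section \ref{sec:ver}. \end{proof}

\subsection{The rebate}
By linearity, $\Gamma$ contributes $\eps K\Gamma q(s,z)$ to the price, where
\[
q(s,z)=\E\big[e^{-\bar r\tau_0}\one_{\{\tau_0<s\}}\big]
\]
and $\tau_0$ is the exit time from $\cC_0$ in the model with coefficients $\bar r,\bar\sigma$. To compute $\Gamma$, set
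\[
\Phi(f)=\pi\big(\tfrac14\beta^2(f')^2+rf\big)
\]
on the closure of the polynomials in the norm $\pi(f^2+\beta^2(f')^2)^{1/2}$.

\begin{theorem}\label{thm:Gamma}
If $\rho=0$, then $\bar r\,\Gamma=\min_{f\ge0}\Phi(f)-\Phi(\chi)$. If in addition $r\ge0$, then
\begin{equation}\label{eq:Gamma}
\Gamma=-\frac12\int_\cI\Big(\frac{r}{\bar r}+\frac{\sigma^2}{\bar\sigma^2}\Big)\chi\,d\pi.
\end{equation}
\end{theorem}
\begin{proof} See Section \ref{sec:cons}. \end{proof}

For $\rho\ne0$ we have no formula for $\Gamma$ other than the limit in Proposition \ref{prop:layer}(iii).

\section{CIR and Vasicek interest rates}\label{sec:rates}
In this section $\sigma$ is constant and $r(y)=y$, so that $\bar r=\theta>0$. This is the market of \citet{CDP} with speed of mean reversion $\kappa=1/\eps$. We denote by $\cN$ the standard normal distribution function.

\begin{corollary}\label{cor:rates}
Assume (V), or assume (C) and $\rho=0$. Put
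\[
r_\eps=\theta-\eps\nu^2,\qquad\sigma_\eps^2=\sigma^2+2\sqrt{2\eps}\,\rho\sigma\nu+2\eps\nu^2.
\]
Then, locally uniformly in $(s,z)\in\cC_0$ and $y\in\cI$,
\begin{equation}\label{eq:rates}
v^\eps=v^{\rm BS}(r_\eps,\sigma_\eps^2)+\eps(y-\theta)(x\partial_xv_0-v_0)+\eps K\Gamma q+O(\eps^{1.01}).
\end{equation}
For $\rho=0$ we have
\[
\Gamma=\frac{\nu^2}{2\theta}\quad\text{in case (C)},\qquad
\Gamma=\frac{\nu^2}{2\theta}-\frac1{2\theta}\int_\R\frac{\big((\nu\cN'-\theta\cN)^+\big)^2}{\cN'}(u)\,du\quad\text{in case (V)}.
\]
\end{corollary}
\begin{proof}
Here $\chi=\theta-y$, $\phi_2=(y-\theta)(\partial-1)$ and $\phi_3=0$. Hence $\Lambda_1=\sqrt2\rho\sigma\nu(\partial^2-\partial)$ and $\Lambda_2=\nu^2(\partial-1)^2$. So $\Lambda_0+\delta\Lambda_1+\eps\Lambda_2$ is the Black and Scholes operator with coefficients $r_\eps,\sigma_\eps$. Theorem \ref{thm:main} and Remark \ref{rem:BS} give \eqref{eq:rates}.

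In both cases $\Phi(\chi)=-\nu^2/2$. In case (C) the minimum of $\Phi$ over $f\ge0$ is zero. In case (V) the ratio $\cN/\cN'$ increases from $0$ to $\infty$, so there is a unique $u_*$ with $\nu\cN'(u_*)=\theta\cN(u_*)$. For $y_*=\theta+\nu u_*$ this means that $\int_{-\infty}^{y_*}y\,\pi(dy)=0$, so $y_*>0$. The function
\[
f(y)=\int_y^\infty\Big(1-\frac{\theta\cN}{\nu\cN'}\Big)^+\Big(\frac{u-\theta}\nu\Big)du
\]
is non-negative, vanishes on $[y_*,\infty)$ and satisfies $\cA f=y\one_{\{y<y_*\}}$. By \eqref{eq:KKT} below it is a minimiser. Finally, $\Phi(f)=-\frac12\nu^2\pi((f')^2)$, and Theorem \ref{thm:Gamma} gives the stated value.
\end{proof}

Formula \eqref{eq:intro} is the case $\nu^2=\gamma^2\theta/(2\kappa)$. In \eqref{eq:rates} the correlation acts at order $\kappa^{-1/2}$, through the effective volatility, while the initial rate and the rebate act at order $\kappa^{-1}$. For $\rho=0$ and equal stationary mean and variance, the first two terms of \eqref{eq:rates} are the same in the two models. The rebate is strictly smaller in the Vasicek model, where rates can be negative. Hence at every point of $\cC_0$ the CIR put is the more expensive one for large $\kappa$.

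\section{Properties of the boundary layer}\label{sec:layer}
In this section and the next, $\eps=1$ and $(P_t)$ is the semigroup of $(\Xi,Y)$.

\begin{lemma}\label{lem:max}
For $p\ge1$ and $\lambda>0$ we have $\E\sup_{t\ge0}\big(\jp{Y_t}^p-\lambda A_t\big)\le C\jp y^{2p}\jp{\xi^+}^\iota$.
\end{lemma}
\begin{proof}
The process $\Xi$ is a Brownian motion run with a clock that is at least $ct$. The law of the hitting time of zero and the arcsine law give $\P(A_t\le k)\le C(\xi^++\sqrt k)/\sqrt t$. Let $S_j=\sup_{t\le2^{j+1}}\jp{Y_t}^p$, so that $\|S_j\|_{L^2}\le C\jp y^p2^{j\iota}$ by \eqref{eq:mix}. Splitting according to whether $S_j>2^{j/2}$, we get
\[
\P(\lambda A_{2^j}\le S_j)\le C\jp y^p\min\{1,\jp{\xi^+}2^{-j/4}\}.
\]
The supremum is at most $S_0+\sum_{j\ge0}S_j\one_{\{\lambda A_{2^j}\le S_j\}}$. Apply the Cauchy--Schwarz inequality to each term and sum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:layer}]
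(i) Let $G_t=-\chi(Y_t)-a(\Xi_t^+)^2-aA_t$ and $S=\sup_t(|\chi(Y_t)|-aA_t/2)$. Then $w\le\E S$. Stopping on entry into $\{\Xi\le0\}$ gives $w\ge-\E S$. Lemma \ref{lem:max} yields the bound on $w$, and hence the bound on the zero set of $U$. The choice $\tau=0$ gives $U\ge0$.

Put $M=\Xi-\xi$. Since $S$ is integrable, $\E G_\tau>-\infty$ if and only if $A_\tau$ and $(\Xi_\tau^+)^2$ are integrable. Now $(\Xi^-)^2-A$ is a martingale and $\Xi^-$ is a submartingale. By Doob's inequality the last condition is equivalent to $M_\tau\in L^2$ and $\sup_{t\le\tau}M_t^-\in L^2$, which does not involve $\xi$. For such $\tau$ we have $\E A_\tau=\E(\Xi_\tau^-)^2-(\xi^-)^2$, and $\E M_\tau\le0$ by Fatou's lemma. Taking the supremum over these stopping times,
\[
U(\xi,y)=\chi(y)+\sup_\tau\E\big[-2a\xi M_\tau-aM_\tau^2-\chi(Y_\tau)\big].
\]
This is a supremum of non-decreasing affine functions of $\xi$.

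(ii) The process $G$ is continuous, $G\le S$, and $G_t\to-\infty$ because $A_\infty=\infty$. By the general theory \citep[Ch.~3]{Shi}, $\tau_*$ is finite and optimal, and $w(\Xi,Y)-aA$ is a supermartingale and a martingale up to $\tau_*$. It remains to add the martingale $a(\Xi_t^+)^2+aA_t+\chi(Y_t)-\int_0^tr(Y_u)du$.

(iii) We may assume $\xi\ge2$. We first show that
\begin{equation}\label{eq:osc}
|w(\xi,y)-w(\xi,\theta)|\le C\jp y^m\xi^{-1/2}.
\end{equation}
Let $t=\xi^{3/2}$. By (i) and \eqref{eq:mix}, the event that $\tau_*\le t$ or $\inf_{u\le t}\Xi_u\le\xi/2$ has probability at most $C\jp y^m\xi^{-10}$. So the martingale property gives $|w-P_tw|(\xi,y)\le C\jp y^m\xi^{-1}$.

Next consider the processes started at $(\xi,y)$ and $(\xi,\theta)$. Couple their laws at time $t_1=\xi^{1/4}$ so that the factors differ with probability at most $C\jp ye^{-ct_1}$. The first coordinates differ by at most $C\sqrt{t_1}$ in mean. From then on use the same $W$. If the factors agree at $t_1$, the first coordinates at time $t$ are, given $W$ and the values at $t_1$, Gaussian with a common variance of at least $ct$. Hence the two laws at time $t$ are within $C\jp y\xi^{-5/8}$ in total variation. H\"older's inequality and (i) give \eqref{eq:osc}.

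Now start from $(\xi',\theta)$ with $\xi\le\xi'\le2\xi$. Let $\varrho$ be the minimum of $\tau_*$ and the hitting time of the level $\xi$. Optimality of $\tau_*$ and the strong Markov property give $w(\xi',\theta)=\E\,w(\Xi_\varrho,Y_\varrho)$. Moreover,
\[
|w(\Xi_\varrho,Y_\varrho)-w(\xi,\theta)|\le C\jp{Y_\varrho}^m\xi^{-1/2}.
\]
If $\Xi_\varrho=\xi$, this is \eqref{eq:osc}. Otherwise it follows from (i), because $\xi\le\Xi_\varrho\le C\jp{Y_\varrho}^m$. As $A_\varrho=0$, Lemma \ref{lem:max} gives $|w(\xi',\theta)-w(\xi,\theta)|\le C\xi^{-1/3}$. Summing over dyadic scales and using \eqref{eq:osc} completes the proof.
\end{proof}

\section{A conservation law}\label{sec:cons}
Let $\rho=0$. The process $Y$ is reversible. Given its path, $\Xi_t-\Xi_0$ is centred Gaussian with a variance that is invariant under time reversal. So $P_t$ is symmetric with respect to $d\xi\,\pi(dy)$. We regard $\cA$ as a self-adjoint operator in $L^2(\pi)$. Its eigenfunctions are the Hermite or Laguerre polynomials, so the polynomials form a core. On its domain $\Phi(f)=\pi(rf)-\frac12\pi(f\cA f)$. By convexity, a function $f$ in this domain minimises $\Phi$ among non-negative functions if
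\begin{equation}\label{eq:KKT}
f\ge0,\qquad r-\cA f\ge0,\qquad f\,(r-\cA f)=0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:Gamma}]
\emph{Step 1: the equation for $U$.} On a bounded time interval, $U(\Xi,Y)$ is the value of a stopping problem with running reward $-r$, obstacle zero and square-integrable terminal value. By \citet[Prop.~4.2]{EK}, the increasing process in the Doob--Meyer decomposition of $U(\Xi,Y)-\int r$ has a density between $0$ and $r^+\one_{\{U=0\}}$. Thus
\[
0\le\frac1t\Big(U-P_tU+\int_0^tP_ur\,du\Big)\le\frac1t\int_0^tP_u(r^+\one_{\{U=0\}})\,du.
\]
Let $k$ be a weak limit point of the middle term as $t\to0$, in $L^2$ of strips bounded in $\xi$. Symmetry of $P_t$ and Dynkin's formula for the test function give
\begin{equation}\label{eq:weak}
\tfrac12\sigma^2U_{\xi\xi}+\cA U=r-k,\qquad 0\le k\le r^+\one_{\{U=0\}},
\end{equation}
when tested against products of a function in $C_c^\infty(\R)$ and a polynomial in $y$.

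Convolve in $\xi$ with a smooth even probability density supported in $[-\mu,\mu]$, of variance $\mu_2\le\mu^2$. Denote the results by $U_\mu,k_\mu,w_\mu$, and derivatives in $\xi$ by dots. Since the polynomials form a core, $\xi\mapsto U_\mu(\xi,\cdot)$ is smooth with values in the domain of $\cA$, and $\frac12\sigma^2\ddot U_\mu+\cA U_\mu=r-k_\mu$.

\emph{Step 2: the energy.} The function
\[
\cH(\xi)=\tfrac14\pi(\sigma^2\dot U_\mu^2)-\Phi(U_\mu)
\]
satisfies $\dot\cH=-\pi(k_\mu\dot U_\mu)$. For fixed $y$, the zero set of $U(\cdot,y)$ is empty or of the form $(-\infty,b(y)]$ with $b(y)\le C\jp y^m$. In the first case $k_\mu(\cdot,y)=0$. In the second,
\[
0\le\int_\R k_\mu\dot U_\mu\,d\xi\le r^+(y)\,U(b(y)+2\mu,y).
\]
By continuity of $U$ in $\xi$ and dominated convergence,
\begin{equation}\label{eq:cons}
\cH(+\infty)-\cH(-\infty)\to0\qquad\text{as }\mu\to0.
\end{equation}

\emph{Step 3: the limit at $+\infty$.} For $\xi>\mu$ we have $U_\mu=a\xi^2+a\mu_2+\chi+w_\mu$ and $\frac12\sigma^2\ddot w_\mu+\cA w_\mu=-k_\mu$. By Proposition \ref{prop:layer}, $w_\mu\to\Gamma$ and $\dot w_\mu,\ddot w_\mu\to0$ in $L^2(\pi)$, and $\|k_\mu\|_{L^2(\pi)}$ decays faster than any power of $\xi$. Hence $\cA w_\mu\to0$. Also $\pi(\sigma^2\ddot w_\mu)=-2\pi(k_\mu)$, so $\xi\,\pi(\sigma^2\dot w_\mu)\to0$. The terms of $\cH$ that are quadratic in $\xi$ cancel, because $a^2\bar\sigma^2=a\bar r$. Therefore
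\[
\cH=a\xi\,\pi(\sigma^2\dot w_\mu)+\tfrac14\pi(\sigma^2\dot w_\mu^2)-\Phi(\chi+w_\mu+a\mu_2)\longrightarrow-\Phi(\chi)-\bar r(\Gamma+a\mu_2).
\]

\emph{Step 4: the limit at $-\infty$.} As $\xi\to-\infty$, $U(\xi,\cdot)$ decreases to some $f\ge0$. Then $U_\mu\to f$ and $\dot U_\mu,\ddot U_\mu\to0$ in $L^2(\pi)$, while $\cA U_\mu$ stays bounded. So $f$ is in the domain of $\cA$, we have $\Phi(U_\mu)\to\Phi(f)$, and $r-\cA f$ is the weak limit of $k_\mu$. Since $k_\mu\ge0$ and $fk_\mu=0$, the function $f$ satisfies \eqref{eq:KKT}. Thus $\cH(-\infty)=-\min_{g\ge0}\Phi(g)$, and \eqref{eq:cons} proves the first claim.

If $r\ge0$ the minimum is zero, and $\Phi(\chi)=\frac12\pi((r+a\sigma^2)\chi)$ gives \eqref{eq:Gamma}.
\end{proof}

\section{The correction terms near maturity}\label{sec:BS}
Fix $T>0$ and let $s\in(0,T]$. Put $n=z-\eta(s)$ and $u_0=v_0-K+x$. We use the following known facts. The boundary $\eta$ is smooth for $s>0$ \citep{CC}. The function $e^{\eta}$ is convex \citep{Eks,CCJZ}. As $s\to0$, $\eta(s)\sim-\bar\sigma\sqrt{s|\log s|}$ \citep{BBRS}. Also, $u_0$ is non-decreasing in $z$ and smooth in $\cC_0$ up to the boundary, where smooth fit and the equation give
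\begin{equation}\label{eq:fit}
u_0=\partial u_0=\partial_su_0=0,\qquad\partial^2u_0=2aK.
\end{equation}

We write $f\in S^l$ if, for all $j,k,N,\iota$,
\[
|\partial_s^j\partial^kf(s,z)|\le Cs^{(l-2j-k)/2-\iota}\jp{z/\sqrt s}^{-N}
\]
on the domain of $f$. For functions of $s$ alone the last factor is omitted. For $|n|\le\sqrt s$ that factor is immaterial, because $\jp{z/\sqrt s}\le Cs^{-\iota}$ there.

\begin{lemma}\label{lem:eta}
We have $\eta\in S^1$.
\end{lemma}
\begin{proof}
Convexity gives $|\eta'(s)|\le C|\eta(s)|/s\le Cs^{-1/2-\iota}$. Let $\psi=\partial_sv_0\ge0$. By Tanaka's formula, extending the maturity increases $v_0$ by at most half the expected local time of the stock at $K$ over the added period. So $\psi$ is bounded by a multiple of the transition density at the strike. By the asymptotics of $\eta$, it follows that $\psi\le Cs^{-\iota}$ for $0\le n\le\sqrt s$. In the variables $(s,n)$, \eqref{eq:fit} gives
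\begin{equation}\label{eq:stefan}
\psi_s=\tfrac12\bar\sigma^2\psi_{nn}+(\bar r-\tfrac12\bar\sigma^2+\eta')\psi_n-\bar r\psi,\qquad \psi(s,0)=0,\qquad \eta'=-\frac{\psi_n(s,0)}{2aK}.
\end{equation}

Say that $(H_\alpha)$ holds if, for all $\alpha'\le\alpha$ and all $\iota$, the $C^{\alpha'}$ seminorm of $\eta'$ on $[s/2,s]$ is $O(s^{-1/2-\alpha'-\iota})$. We know $(H_0)$. Assume $(H_\alpha)$, take $s$ small and rescale the box $[s-\ell^2,s]\times[0,\ell]$, with $\ell=s^{1/2+\iota}$, to unit size. The rescaled coefficients in \eqref{eq:stefan} are bounded in $C^\alpha$, uniformly in $s$. We apply the local boundary estimates of \citet[Ch.~IV]{LSU} on the half-size box. If $\alpha=0$, the $W^{2,1}_p$ estimate bounds the rescaled $\psi_n(\cdot,0)$ by $Cs^{-\iota}$ in $C^{1/4}$. If $\alpha\in\{\frac14,\frac34,\dots\}$, the Schauder estimate gives the same bound in $C^{\alpha+1/2}$. Undoing the scaling in the last identity of \eqref{eq:stefan}, and recalling that $\iota$ is arbitrary, we obtain $(H_{1/4})$ and $(H_{\alpha+1/2})$, respectively. Induction completes the proof.
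\end{proof}

In particular, the classes $S^l$ are the same in the variables $(s,z)$ and $(s,n)$.

\begin{lemma}\label{lem:dir}
Let $l\ge0$, $F\in S^{l-2}$ and $g\in S^l$. The problem $(\partial_s-\Lambda_0)f=F$ in $\cC_0$, $f(s,\eta(s))=g(s)$, has a solution in $S^l$, namely
\begin{equation}\label{eq:FK}
f(s,z)=\E\Big[e^{-\bar r\tau_0}g(s-\tau_0)\one_{\{\tau_0<s\}}+\int_0^{\tau_0}e^{-\bar ru}F(s-u,Z^0_u)du\Big],
\end{equation}
where $Z^0_u=z+(\bar r-\bar\sigma^2/2)u+\bar\sigma B_u$. It is the only classical solution with $|f|\le Cs^{-1/4}\jp{z/\sqrt s}^{-2}$.
\end{lemma}
\begin{proof}
For $0<s'\le s$ and $N\ge2$,
\begin{equation}\label{eq:gauss}
\E\sup_{s-s'\le u\le s}\jp{Z^0_u/\sqrt{s'}}^{-N}\le C\,\E\jp{Z^0_{s-s'}/\sqrt{s'}}^{-N}\le C\sqrt{s'/s}\,\jp{z/\sqrt s}^{-N}.
\end{equation}
The first inequality uses $\jp{u+u'}^{-1}\le\jp u^{-1}\jp{u'}$ and independence of increments. The second follows in the same way if $s'\ge s/2$, and by integration against the Gaussian density otherwise. Decompose \eqref{eq:FK} according to the dyadic size $s'$ of the remaining time. By \eqref{eq:gauss},
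\[
|f|\le C\sum_{s'}(s')^{l/2-\iota}\sqrt{s'/s}\,\jp{z/\sqrt s}^{-N}\le Cs^{l/2-\iota}\jp{z/\sqrt s}^{-N}.
\]
On $\{s\ge s'\}$ the function $f$ is a Feynman--Kac solution with bounded data, so it solves the problem classically. Schauder estimates in the variables $(s,n)$ on boxes of width $s^{1/2+\iota}$ are uniform by Lemma \ref{lem:eta}, and they give the bounds on derivatives. The difference of two solutions in the stated class is, by It\^o's formula and \eqref{eq:gauss}, at most $C(s')^{1/4}s^{-1/2}$ for every $s'$. Hence it vanishes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:v12}]
Let $c_0=p_0+x-Ke^{-\bar rs}$ be the European call and put $\omega=s+c_0$. Then
\begin{equation}\label{eq:call}
|\partial^kc_0|\le Cs^{-k/2-\iota}\omega\quad\text{for all }z,\qquad \omega\le Cs^{1-\iota}\quad\text{for }n\le\sqrt s.
\end{equation}
For the first bound, write $s^{k/2}\partial^kc_0$ as the expectation of the payoff times a polynomial in a standard Gaussian variable. Split according to whether that variable exceeds a small power of $1/s$ in modulus, and use $x\le K+c_0$. The second bound follows from the asymptotics of $\eta$.

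Since $\partial_sc_0=\Lambda_0c_0$, Lemma \ref{lem:eta} and \eqref{eq:call} show that the boundary values of $K-x-p_0$, $p_1$, $\partial p_1$ and $p_2$ belong to $S^2$, $S^1$, $S^0$ and $S^0$, respectively. Write $v_j=p_j+e_j$. The premium $e_0$ is given by \eqref{eq:FK} with $F=0$ and $g=K-x-p_0$, so $e_0\in S^2$. The $p_j$ satisfy the differential equations in \eqref{eq:v12}. Lemma \ref{lem:dir} therefore gives, in turn, a unique $e_1\in S^1$, then $\eta_1\in S^0$, and then a unique $e_2\in S^0$.
\end{proof}

We extend $e_j$ to $n<0$ by the formula $\sum_kd_ke_j(s,-2^kn)$ of \citet{See}. Here the series $\sum_kd_k(-2^k)^i$ converges absolutely to $1$ for each $i\ge0$, so the extension is smooth and stays in $S^{2-j}$. From now on $v_j=p_j+e_j$ and $u_0$ denote the extended functions on $\{n\ge-\sqrt s\}$. With $u_1=v_1$ and $u_2=v_2$ we have, on this set,
\begin{equation}\label{eq:sym}
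v_j\in S^{1-j},\qquad|\partial^ku_j|\le Cs^{-(j+k)/2-\iota}\omega,\qquad j=0,1,2.
\end{equation}

\section{The approximate price}\label{sec:approx}
We start the process with time to maturity $T$, at a point as in Theorem \ref{thm:main}. All estimates are locally uniform in $T$ and in the starting point. Put
\[
h=\eps^{3/4},\qquad t_h=T-h,\qquad R=\eps^{-1/30}.
\]
A quantity is \emph{negligible} if it is $O(\eps^N)$ for every $N$. Borrowing a notation from random matrix theory, we write $F\prec G$ or $F=O_\prec(G)$ if, for each $\iota$, we have $|F|\le\eps^{-\iota}G$ outside an event of negligible probability. For processes this is meant uniformly in time. The random variables that we integrate have $L^2$ norms bounded by a power of $1/\eps$. So events of negligible probability can be discarded in expectations and conditional expectations, and we do so without comment.

By \eqref{eq:mix}, $Y_t\prec1$. Given $W$, the variable $Z_t$ is Gaussian with variance at least $ct$, so its density is bounded for $t\ge T/2$. Moreover,
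\begin{equation}\label{eq:D}
c\le D_t\le C,\qquad (D_{t'}-D_t)^+\prec\eps\qquad\text{for }0\le t\le t'\le T.
\end{equation}
Indeed, with $\cA\psi=r-\bar r$, It\^o's formula gives
\[
\int_t^{t'}(r(Y_u)-\bar r)du=\eps\big(\psi(Y_{t'})-\psi(Y_t)\big)-\delta\int_t^{t'}(\beta\psi')(Y_u)dW_u\prec\eps+\delta\sqrt{t'-t}.
\]
Uniformity in $t,t'$ comes from the Burkholder--Davis--Gundy inequality and a union bound on a grid of mesh $\eps$. Since $\bar r>0$, \eqref{eq:D} follows.

The pricing operator is $\cL=\cG-\partial_s$, where $\cG=\eps^{-1}\cA+\delta^{-1}\rho\sigma\beta\,\partial_y\partial+\cB$. Define
\begin{gather*}
\phi=1+\delta^2\phi_2+\delta^3\phi_3+\delta^4\phi_4,\qquad\Lambda=\Lambda_0+\delta\Lambda_1+\delta^2\Lambda_2,\\
V=\phi\,(v_0+\delta v_1+\delta^2v_2),\qquad V^E=\phi\,(p_0+\delta p_1+\delta^2p_2).
\end{gather*}
By \eqref{eq:phi}, as operators acting on functions of $(s,z)$,
\begin{equation}\label{eq:res}
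\cL\phi=\phi\,(\Lambda-\partial_s)+\sum_{j=3}^6\delta^j\mathcal R_j,
\end{equation}
where $\mathcal R_j$ is a polynomial in $\partial$ of degree at most $j+2$ with coefficients in $\cP$. For $t\le t_h$ let
\[
\xi_t=\frac{Z_t-\eta(T-t)}{\delta}-\eta_1(T-t),\qquad \hat u_t=V(T-t,Y_t,Z_t)-K+X_t.
\]
As $\eta_1\prec1$ for $s\ge h$, the condition $\xi_t\ge-R$ implies $n\ge-2\delta R\ge-\sqrt s$, so $\hat u_t$ is then well defined.

\begin{lemma}\label{lem:V}
For $t\le t_h$ we have:
\begin{itemize}
\item[(a)] $\E\int_0^{t_h}D_t|\cL V|(T-t,Y_t,Z_t)\one_{\{\xi_t\ge-R\}}dt\prec\eps^{9/8}$;
\item[(b)] $\hat u_t=\eps K\big(a\xi_t^2+\chi(Y_t)+\Gamma\big)+O_\prec(\eps^{1+1/40})$ when $-R\le\xi_t\le2R$;
\item[(c)] $\hat u_t\ge0$ when $\xi_t\ge R$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $n\ge0$,
\[
(\Lambda-\partial_s)(v_0+\delta v_1+\delta^2v_2)=\delta^3(\Lambda_1v_2+\Lambda_2v_1)+\delta^4\Lambda_2v_2.
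\]
For $-2\delta R\le n<0$ there are extra terms, which vanish to infinite order at $n=0$. They and their derivatives are negligible by Taylor's formula, since $|n|/\sqrt s\le2\eps^{1/8}R$. By \eqref{eq:res} and \eqref{eq:sym}, $\cL V\prec\delta^3s^{-2}\jp{Z_t/\sqrt s}^{-2}$. The last factor has expectation at most $C\sqrt s$, and $\delta^3\int_h^Ts^{-3/2}ds\le2\eps^{9/8}$.

(b) By \eqref{eq:sym},
\begin{equation}\label{eq:uhat}
\hat u=u_0+\delta v_1+\eps(v_2+\phi_2v_0)+O_\prec\big((\delta/\sqrt s)^3\omega\big).
\end{equation}
At $n=0$, \eqref{eq:fit} gives $\cB v_0=K(a\sigma^2-r)$, and hence $\phi_2v_0=K\chi$. In the range considered, $|n|\le3\delta R$ and $\omega\prec s$. Taylor's formula, \eqref{eq:v12} and \eqref{eq:sym} give
\[
\hat u=aKn^2-2aK\delta\eta_1n+\eps K(a\eta_1^2+\Gamma+\chi)+O_\prec\big((\delta R)^3/\sqrt h\big).
\]
This is (b).

(c) Here $n\ge\delta R/2$. For $0\le n\le\sqrt s/R$, Taylor's formula gives $u_0\ge aKn^2/2$. In this range $\hat u-u_0\prec\delta n+\eps$, which is at most $Cn^2/R$. For $n\ge\sqrt s/R$, monotonicity gives $u_0\ge cs/R^2$. Also $u_0\ge c_0-\bar rKs$, so $\omega\le CR^2u_0$. Hence $\hat u-u_0\prec\eps^{1/8}\omega\le C\eps^{1/8}R^2u_0$. In both cases $\hat u\ge u_0/2$ for small $\eps$.
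\end{proof}

\begin{lemma}\label{lem:term}
Evaluate all functions at $(h,Y_{t_h},Z_{t_h})$. There is a random variable $\Delta\ge0$ with $\E\Delta\prec\eps^{11/10}$ such that
\begin{align*}
D_{t_h}|v^\eps-V|&\le\Delta&&\text{if }\xi_{t_h}\ge-R,\\
D_{t_h}(v^\eps-K+X_{t_h})&\le\Delta+O_\prec(\eps)&&\text{if }\xi_{t_h}\le0.
\end{align*}
\end{lemma}
\begin{proof}
Let $p^\eps$ be the European put price in the model \eqref{eq:X}--\eqref{eq:Y}. Lemma \ref{lem:euro} gives $\E[D_{t_h}|p^\eps-V^E|]\prec\eps^{11/10}$. Since $e_j\in S^{2-j}$, we have $V-V^E\prec h\jp{Z_{t_h}/\sqrt h}^{-2}$, and the right-hand side has mean $O(h^{3/2})=O(\eps^{9/8})$. At any stopping time $\tau$, the discounted European price dominates $(K\E[D_T|\cF_\tau]-D_\tau X_\tau)^+$. Therefore
\[
0\le D_{t_h}(v^\eps-p^\eps)\le K\,\E\Big[\sup_{t_h\le t\le T}|D_t-D_T|\,\Big|\,\cF_{t_h}\Big]\prec h.
\]

Let $d=\sqrt h\log^2\eps$. The probability that $Z$ moves by $d$ during $[t_h,T]$ is negligible. We distinguish three cases.

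If $Z_{t_h}>d$, the put stays out of the money, so $v^\eps-p^\eps$ is negligible.

The event $|Z_{t_h}|\le d$ has probability $O_\prec(\sqrt h)$, so errors $O_\prec(h)$ on it can be included in $\Delta$. This covers $v^\eps-p^\eps$. When $\xi_{t_h}\le0$ it also covers $V^E-K+X_{t_h}$, by \eqref{eq:call}.

If $Z_{t_h}<-d$, then $\xi_{t_h}<-R$ and the put stays in the money. Up to a negligible term, $D_{t_h}(v^\eps-K+X_{t_h})\le K\E[\sup_{t\ge t_h}(D_t-D_{t_h})|\cF_{t_h}]$, which is $O_\prec(\eps)$ by \eqref{eq:D}.
\end{proof}

\section{Verification of the expansion}\label{sec:ver}
\begin{proof}[Proof of Theorem \ref{thm:main}]
For a stopping time $\tau\le t_h$ let
\[
\Pi_\tau=KD_\tau+\one_{\{\tau=t_h\}}D_{t_h}\big(v^\eps(h,Y_{t_h},Z_{t_h})-K+X_{t_h}\big).
\]
Exercise out of the money can always be postponed, and $DX$ is a martingale. So dynamic programming gives $v^\eps(T,y,z)+x=\sup_\tau\E\Pi_\tau$. Put
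\[
H(\xi,y)=a\xi^2+\chi(y)+\Gamma-U(\xi,y),\qquad N_t=D_t(K+\hat u_t).
\]
By Proposition \ref{prop:layer}, $H(\Xi,Y)$ is a submartingale and a martingale up to $\tau_*$, and $|H|\le C\jp y^m\xi^{-1/3}$ for $\xi\ge1$. Let $H_0=0$ in case (i) and $H_0=H(\xi,y)$ in case (ii). We prove that
\begin{equation}\label{eq:goal}
\sup_\tau\E\Pi_\tau=N_0-\eps KH_0+O_\prec(\eps^{1+1/90}).
\end{equation}
By \eqref{eq:uhat} and Lemma \ref{lem:V}(b), this implies both (i) and (ii).

\emph{Step 1: passages through the layer.} Let $\zeta$ be the first time at which $\xi_t=-R$, or $\infty$ if there is none in $[0,t_h]$. The first \emph{passage} $[\alpha_1,\alpha_1']$ starts when $\xi_t\le R$ for the first time and ends when $\xi_t$ leaves $(-R,2R)$. If a passage ends at $2R$, the next one starts on the return to $R$. There are no passages after $\zeta$. A passage is \emph{regular} if it starts before $T-2h$. Let $L$ be the event that some passage is not regular. On $L$ we have $Z_{t_h}\prec\sqrt h$, so $\P(L)\prec\sqrt h$.

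For a regular passage put
\[
\Xi^i_t=\xi_{\alpha_i}+\delta^{-1}\int_{\alpha_i}^t\sigma(Y_u)dB_u,\qquad\lambda=\eps R^2\log^2\eps.
\]
Given $\cF_{\alpha_i}$, the process $(\Xi^i,Y)_{\alpha_i+\eps\,\cdot}$ is a copy of the process in \eqref{eq:w}. As $\eta\in S^1$ and $\eta_1\in S^0$, the drift of $\xi_t$ is $O_\prec(1/(\delta\sqrt h))$. Hence
\begin{equation}\label{eq:close}
\xi_t-\Xi^i_t\prec R^2\eps^{1/8}\qquad\text{for }\alpha_i\le t\le\alpha_i+\lambda.
\end{equation}
The probability that $\Xi^i$ stays in $[-3R,3R]$ for a time $\lambda$ is negligible. So the passage ends before $\alpha_i+\lambda<t_h$. With conditional probability at least $1/4$, $\Xi^i$ reaches $-R-1$ before $2R-1$, and then the passage is the last one. Thus, outside an event of negligible probability, there are at most $\log^2\eps$ regular passages. Sums over $i$ below are restricted to $i\le\log^2\eps$.

\emph{Step 2: the cost of stopping.} Fix $\tau\le t_h$ and put $\bar\tau=\tau\wedge\zeta$. If $\bar\tau$ lies in the regular passage $i$, set
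\[
\mathsf c=D_{\bar\tau}\hat u_{\bar\tau},\qquad\mathsf u=D_{\alpha_i}U(\Xi^i_{\bar\tau},Y_{\bar\tau})\ge0.
\]
Otherwise set $\mathsf c=\mathsf u=0$. With $\tau_i=\tau\wedge\alpha_i'\wedge(\alpha_i+\lambda)$, let
\[
\mathsf h=\sum_i\one_{\{i\text{ regular},\,\alpha_i\le\tau\}}D_{\alpha_i}H(\Xi^i_{\tau_i},Y_{\tau_i}).
\]
All passages start at the level $R$, except the first one in case (ii). Optional sampling gives
\begin{equation}\label{eq:h}
\E\,\mathsf h\ge H_0+O_\prec(R^{-1/3}).
\end{equation}
Equality holds if no $\tau_i$ exceeds the first zero of $U(\Xi^i,Y)$. A passage that ends before $\bar\tau$ ends at $2R$, and it contributes $O_\prec(R^{-1/3})$ to $\mathsf h$. So Lemma \ref{lem:V}(b) and \eqref{eq:close} yield
\begin{equation}\label{eq:c}
\mathsf c=\eps K(\mathsf h+\mathsf u)+O_\prec(\eps^{1+1/90}).
\end{equation}

Let $E$ be the event that $\zeta\le\tau$ and $\zeta$ ends a regular passage. By Lemma \ref{lem:V}(b), $\mathsf c^-\prec\eps$ always, and $\mathsf c\ge c\eps R^2$ on $E$. Hence for any $F\prec\eps$,
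\begin{equation}\label{eq:absorb}
F\one_E\le R^{-1}\mathsf c+O_\prec(\eps/R).
\end{equation}
All these estimates are uniform in $\tau$.

\emph{Step 3: lower bound.} Let $\tau$ be the minimum of $\zeta$, $t_h$ and the first time in a regular passage $i$ at which $U(\Xi^i,Y)=0$. Then \eqref{eq:h} is an equality. Also $\mathsf u=0$ outside $E$, and $\mathsf u\prec1$ on $E$ by Proposition \ref{prop:layer}(i). From \eqref{eq:c} and \eqref{eq:absorb},
\[
(1-R^{-1})\E\,\mathsf c\le\eps KH_0+O_\prec(\eps^{1+1/90}).
\]
Lemmas \ref{lem:V}(b) and \ref{lem:term} give $N_\tau-\Pi_\tau\le\mathsf c+\Delta+O_\prec(\eps R^2)\one_L$. Since $N=DV+DX$, It\^o's formula and Lemma \ref{lem:V}(a) give $\E N_\tau=N_0+O_\prec(\eps^{9/8})$. This proves ``$\ge$'' in \eqref{eq:goal}.

\emph{Step 4: upper bound.} A general stopping time may exceed $\zeta$, and then $N$ need not be defined. Let $\zeta_1=\zeta$, let $\zeta_k'$ be the first return of $\xi$ to $0$ after $\zeta_k$, and let $\zeta_{k+1}$ be its next visit to $-R$. Let $\bar N$ start from $N_0$, be constant on each $[\zeta_k,\zeta_k']$ and have the increments of $N$ elsewhere. Outside these intervals $\xi\ge-R$. So Lemma \ref{lem:V}(a) gives $\E\bar N_\tau=N_0+O_\prec(\eps^{9/8})$ for every $\tau\le t_h$.

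We claim that
\begin{equation}\label{eq:claim}
\bar N_\tau-\Pi_\tau+\Delta\ge
\begin{cases}
D_\tau\hat u_\tau\one_{\{\tau<t_h\}}&\text{if }\tau<\zeta,\\
D_\zeta\hat u_\zeta-O_\prec(\eps)&\text{if }\tau\ge\zeta.
\end{cases}
\end{equation}
The first line follows from Lemma \ref{lem:term}. For the second, \eqref{eq:D} and Lemma \ref{lem:V}(b) show that each completed interval increases $\bar N-N$ by
\[
N_{\zeta_k}-N_{\zeta_k'}\ge D_{\zeta_k}\hat u_{\zeta_k}-O_\prec(\eps).
\]
The right-hand side is positive, since $\hat u_{\zeta_k}\ge c\eps R^2$. If $\tau$ is in none of the intervals $[\zeta_k,\zeta_k')$, then $N_\tau-\Pi_\tau\ge-\Delta-O_\prec(\eps)$ by Lemmas \ref{lem:V} and \ref{lem:term}. If $\tau\in[\zeta_k,\zeta_k')$, then $\xi_\tau\le0$, and \eqref{eq:D} and Lemma \ref{lem:term} give $N_{\zeta_k}-\Pi_\tau\ge D_{\zeta_k}\hat u_{\zeta_k}-\Delta-O_\prec(\eps)$. Keeping only the contribution of the first interval proves \eqref{eq:claim}.

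Before $\zeta$ and outside the passages we have $\xi\ge R$, so $\hat u\ge0$ by Lemma \ref{lem:V}(c). Hence \eqref{eq:claim} and \eqref{eq:absorb} imply
\[
\bar N_\tau-\Pi_\tau+\Delta\ge(1-R^{-1})\mathsf c-O_\prec(\eps/R)-O_\prec(\eps)\one_L.
\]
Take expectations and use \eqref{eq:h}, \eqref{eq:c} and $\mathsf u\ge0$. This proves ``$\le$'' in \eqref{eq:goal}.
\end{proof}

\begin{remark}\label{rem:BS}
Suppose that $\Lambda$ is itself a Black and Scholes operator, with coefficients $r_\eps=\bar r+O(\delta)$ and $\sigma_\eps=\bar\sigma+O(\delta)$. The proof above applies to that constant-coefficient model, with $\cG=\Lambda$, $\phi=1$, $\chi=0$, $\Gamma=0$ and $U=a(\xi^+)^2$. Indeed \eqref{eq:res} holds with no remainder, and if $\Xi^i$ is given volatility $\bar\sigma$, the only new error is a term $O_\prec(\delta R)$ in \eqref{eq:close}. Hence, locally uniformly in $\cC_0$,
\[
v^{\rm BS}(r_\eps,\sigma_\eps^2)=v_0+\delta v_1+\eps(v_2-K\Gamma q)+O(\eps^{1.01}),
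\]
where $v_2$ and $\Gamma$ are those of the original model.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:set}]
The first claim is immediate from Theorem \ref{thm:main}(ii). For the second, take $T=s$ and a closed ball around $(\xi,y)$ on which $U=0$ and $r\ge c>0$. Let $\tau^\eps$ be the first entry time into the exercise set. Let $\varrho$ be the minimum of $\tau^\eps$, $\eps$ and the exit time of $(\xi_t,Y_t)$ from the ball. The martingale property of the price and Theorem \ref{thm:main}(ii) give
\[
v^\eps-K+x\le C\eps^{1.01}\P(\varrho<\tau^\eps)-c\,\E\varrho.
\]
It\^o's formula for $|\xi_t-\xi|^2+|Y_t-y|^2+t/\eps$ gives $\P(\varrho<\tau^\eps)\le C\E\varrho/\eps$. Hence $v^\eps\le K-x$ for small $\eps$.
\end{proof}

\appendix
\section{The European put near maturity}
\begin{lemma}\label{lem:euro}
We have $\E\big[D_{t_h}|p^\eps-V^E|(h,Y_{t_h},Z_{t_h})\big]\prec\eps^{11/10}$.
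\end{lemma}
\begin{proof}
Let $g(z)=K(1-e^z)^+$ and $\ell=\eps^{2/5}$, so that $\delta^3/\ell=\eps^{11/10}$. Fix a Schwartz function whose Fourier transform equals one near the origin. A subscript $\ell$ denotes convolution in $z$ with its rescaling to width $\ell$.

Given $\cF_{t_h}$ and $W$, the variable $D_T$ is known and $Z_T$ is Gaussian with variance at least $ch$. All moments of positive order of the kernel vanish, and $\ell/\sqrt h=\eps^{1/40}$. So replacing $g$ by $g_\ell$ changes $p^\eps(h,\cdot)$ by a negligible amount. For the same reason $V^E(h,\cdot)-V^E_\ell(h,\cdot)$ is negligible.

The function $V^E_\ell$ is smooth in $(s,z)$ up to $s=0$. With $\lambda=\ell+\sqrt s$,
\begin{equation}\label{eq:moll}
|\partial^k(p_0)_\ell|\le C\big(1+\lambda^{1-k}\jp{z/\lambda}^{-2}\big).
\end{equation}
Indeed, $\partial^kg$ is a bounded function plus derivatives of a Dirac mass of order at most $k-2$. By \eqref{eq:res}, $\cL V^E_\ell\prec\delta^3(1+\lambda^{-4}\jp{Z_t/\lambda}^{-2})$. As $Z_t$ has a bounded density,
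\[
\E\int_{t_h}^TD_t|\cL V^E_\ell|\,dt\prec\delta^3\int_0^h\lambda^{-3}ds\le C\delta^3/\ell.
\]

By It\^o's formula it remains to bound in $L^1$ the conditional expectation, given $\cF_{t_h}$, of
\[
D_T\big(V^E_\ell(0,Y_T,Z_T)-g_\ell(Z_T)\big)=D_T\sum_{j=2}^4\delta^j\phi_j(Y_T)g_\ell(Z_T).
\]
The terms $j=3,4$ are $O_\prec(\delta^3/\ell)$ in $L^1$, by \eqref{eq:moll}. For $j=2$ let $t'=T-\eps\log^2\eps$. Then $Z_T-Z_{t'}\prec\delta$ and $D_T-D_{t'}\prec\eps$. By \eqref{eq:moll}, replacing $(D_T,Z_T)$ with $(D_{t'},Z_{t'})$ costs $O_\prec(\eps\delta/\ell)$ in $L^1$. After this replacement the conditional expectation given $\cF_{t'}$ is negligible by \eqref{eq:mix}, because the coefficients of $\phi_2$ are centred.
\end{proof}

\end{document}
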